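\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ep}{\varepsilon}

\title{\textsc{Scarce at the Top: Interviews and Reported Ranks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Echenique, Gonz\'alez, Wilson and Yariv study large balanced markets whose common and idiosyncratic utility components are drawn from $[0,1]$. Their main theorem says that interviews improve the reported match rank of most doctors, and their proof rests on Lee's theorem about stable matchings. We give a one-paragraph counting proof that makes no use of stability. It covers sublinear interview capacities on either side, and every other case that their argument reaches. The theorem is printed for all doctor capacities $k_n$ with $\limsup k_n/n<1$, and in that generality it is false: we give a counterexample for each pair of linear capacities in which doctors have the larger limiting share. For the remaining linear capacities, a separate and longer argument proves the theorem in its formal version, which allows an $\ep$ of slack in utility.
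\end{abstract}

\noindent\textbf{Key words:} Interviews, Deferred acceptance, Large markets, Reported ranks

\medskip
\noindent\textbf{JEL:} C78, D47

\section{Introduction}

Close to half of the US medical graduates in the National Resident Matching Program are placed at the program that heads their list. \citet{EGWY}, henceforth EGWY, trace this pattern to interviews: a doctor lists only the programs she has visited. Their main theorem concerns a random market with $n$ doctors and $n$ hospitals, where utilities mix a common and an idiosyncratic component, each drawn from $[0,1]$. For most doctors, it says, the reported rank of the match made after interviews is better than the true rank of the match that deferred acceptance (DA) would make without them.\footnote{By ``the EGWY theorem'' we mean Proposition~2 of the December 2020 arXiv text, stated formally in its Appendix~A. All our comments concern that text. We have not compared it with the journal version.}

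Why should DA leave most doctors far down their true lists? EGWY answer by first locating each doctor's DA utility. For this they invoke the theorem of \citet{Lee} that stable matchings in large markets are nearly assortative. They then count the hospitals above that utility.

We give a shorter answer. Call the best few percent of hospitals, by common value, \emph{elite}. Idiosyncratic tastes are bounded, so there is a ceiling on the utility that a non-elite hospital can provide. Every doctor values a positive fraction of all hospitals above this ceiling. Yet only a few percent of doctors can be placed at elite hospitals. All the others have true ranks of order $n$, in any matching at all, whereas a doctor with $k$ interviews reports a rank of at most $k+1$.

This count proves the theorem when either side's interview capacity is $o(n)$, and in every other case that EGWY's argument reaches (Proposition~\ref{prop:main}). It needs neither Lee's theorem nor a substitute for it. It also removes the $\ep$ of slack in utility that EGWY's formal statement allows.

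The theorem is printed under a weaker hypothesis, namely that doctors' capacity $k_n$ satisfies $\limsup k_n/n<1$, with hospitals' capacity $k'_n$ unrestricted. We do not prove it in that generality, because it is false. Suppose that $k_n/n\to\ell<1$ and $k'_n/n\to\ell'$. If $0<\ell'<\ell$, the theorem fails for some distribution and weights (Proposition~\ref{prop:counter}). If $0<\ell\le\ell'$, its formal statement is true (Proposition~\ref{prop:linear}). So the formal statement holds for all distributions and weights \emph{exactly when $\ell'=0$ or $\ell\le\ell'$}. The simplification is Proposition~\ref{prop:main}. The other two results have longer proofs, and settle linear capacities that the original argument does not.

Several of our ingredients come from earlier work. EGWY use the scarcity of top positions when doctors' preferences are identical, and their large-market proof contains the binomial count of hospitals above a threshold. Our observation is that these two ideas suffice, with one threshold for all doctors. The mechanism in our counterexample is the interview hoarding of \citet{MM}, who analyze unequal capacities under common preferences.\footnote{See also \citet{Kadam}. \citet{CJ} study a different, distributed, way of selecting interviews in a related utility model.} For linear capacities we borrow Lee's idea that any two large groups contain a pair with high idiosyncratic values for each other. We also describe stable outcomes by cutoffs, as in \citet{Adachi} and \citet{AL}.\footnote{\citet{AC} obtain results of Lee's type by analyzing truncated runs of DA. Their bounds offer another route to the step that our short proof avoids. We know of no other proof of the EGWY theorem.}

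\section{Setting Up the Problem}\label{sec:setup}

There are $n$ doctors and $n$ hospitals. The utilities of doctor $d$ and hospital $h$ for each other are
\[
u_d(h)=\lambda^D c_h+(1-\lambda^D)\eta_{d,h}
\quad\text{and}\quad
u_h(d)=\lambda^H c_d+(1-\lambda^H)\eta_{h,d},
\]
where $\lambda^D,\lambda^H\in(0,1)$. Remaining unmatched yields $0$. All the $c$'s and $\eta$'s are independent draws from an absolutely continuous distribution $F$ with support $[0,1]$.\footnote{This is the hypothesis under which EGWY state their theorem. They remark in footnotes that unbounded supports should also do. We make no claim about that extension.} Almost surely, there are no ties and every partner is acceptable.

The \emph{position} of agent $i$ is $s_i=1-F(c_i)$. It is uniform on $[0,1]$, and smaller positions are better. Let $C(s)=F^{-1}(1-s)$ be the common value at position $s$. The most that a hospital at position $s$ can give a doctor is
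\[
\bar u(s)=\lambda^D C(s)+1-\lambda^D .
\]
Both $C$ and $\bar u$ are continuous and strictly decreasing. Put
\[
\alpha(s)=P\big(u_d(h)>\bar u(s)\big).
\]
The function $\alpha$ is continuous and increasing. For $s>0$ we have $0<\alpha(s)\le s$: utility has full support on $[0,1]$, and $u_d(h)>\bar u(s)$ forces $s_h<s$. For instance, $\alpha(s)=s^2/2$ when $F$ is uniform and $\lambda^D=1/2$.

This function marks the reach of the original proof. Let $\theta$ be the fraction of doctors allowed as exceptions. EGWY choose a level $c^\star$ that is exceeded by less than a fraction $\theta/4$ of common values and, in our units, satisfies
\[
\limsup k_n/n<P\big(u_d(h)>\lambda^Dc^\star+1-\lambda^D\big).
\]
Such a level exists only if $\limsup k_n/n<\alpha(\theta/4)$. Since $\alpha(\theta/4)\le\theta/4$, their argument applies to every $\theta$ only when $k_n=o(n)$.

\section{Theory}

The model is EGWY's. We recall it in order to fix notation.

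\subsection{Basic Definitions}

A one-to-one matching is \emph{stable} if all partners are acceptable and no doctor and hospital both prefer each other to their assignments. Let $\mu^{DA}$ be the outcome of doctor-proposing DA on the true preferences. It is stable and matches everyone. Write $u_d^{DA}=u_d(\mu^{DA}(d))$. The \emph{true rank} of $h$ for $d$ is
\[
r_d(h)=1+\#\{h':u_d(h')>u_d(h)\}.
\]

\subsection{Interview Schedules}

An \emph{interview schedule} is a set of doctor--hospital pairs in which each doctor appears at most $k_n$ times and each hospital at most $k'_n$ times. A pair outside the schedule \emph{blocks} it if each of the two has either a free slot or an interview partner it likes less than the other. The schedule is \emph{stable} if no pair blocks it.\footnote{This is the standard notion. EGWY's list of blocking cases omits the one in which both agents have a free slot; we include it.}

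EGWY select the doctor-optimal stable schedule, although our proofs apply to any stable schedule. Agents then list only their interview partners, in the true order, and DA produces a matching $\mu^I$. The \emph{reported rank} $R_d$ is one plus the number of $d$'s interview partners whom she prefers to her assignment under $\mu^I$. Whether or not she is matched, $R_d\le k_n+1$.

Given $M\ge1$ and $\ep>0$, consider two comparisons:
\begin{align}
R_d+M&\le r_d(\mu^{DA}(d)), \label{eq:strong}\\
R_d+M&\le r_d(h)\quad\text{for every $h$ with }u_d(h)\le u_d^{DA}-\ep. \label{eq:weak}
\end{align}
The first implies the second. The formal EGWY theorem asserts that if $\limsup k_n/n<1$, then for all $M\geq 1$ and $\ep,\theta\in(0,1)$, with probability tending to one, at least $(1-\theta)n$ doctors satisfy \eqref{eq:weak}. The version in their main text has \eqref{eq:strong} with $M=1$.

\subsection{Hoarding Can Worsen Reported Ranks}

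Neither version holds under that hypothesis alone.

\begin{proposition}\label{prop:counter}
Let $0<\ell'<\ell<1$, and suppose that $k_n/n\to\ell$ and $k'_n/n\to\ell'$. There are $F$, $\lambda^D$, $\lambda^H$ and $\ep,\theta\in(0,1)$ such that, with probability tending to one, more than $\theta n$ doctors violate \eqref{eq:weak}, and hence \eqref{eq:strong}, for every $M\geq 1$.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. In the example, many good hospitals have almost the same common value. Under DA, the good doctors sort themselves among these hospitals by taste and obtain small true ranks. With interviews, roughly the best $\ell'n$ doctors fill the slots of the best $\ell n$ hospitals. The doctors just behind them are pushed down to hospitals whose order everyone nearly agrees on. Competition for those hospitals drives reported ranks up.

\subsection{When Interviews Improve Reported Ranks}

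\subsubsection*{Small Capacities}

Our main result is the EGWY theorem on a range that contains the one found in Section~\ref{sec:setup}, with the stronger of the two conclusions.

\begin{proposition}\label{prop:main}
Let $M\ge1$ and $\theta\in(0,1)$. If $\limsup k_n/n<\alpha(\theta)$, then with probability tending to one, at least $(1-\theta)n$ doctors satisfy \eqref{eq:strong}. The conclusion holds for every $\theta$ if $k_n=o(n)$, or if $k'_n=o(n)$.
\end{proposition}

The proof, in Appendix~\ref{app:main}, is the count described in the Introduction. It uses nothing about hospitals' preferences, nothing about the schedule beyond its capacities, and nothing about $\mu^{DA}$ except that it is a matching.

The failure probability is exponentially small in $n$. With the other parameters fixed, a market of size $O(\log(1/\pi))$ therefore brings it below $\pi$. The corresponding size in EGWY's Proposition~3 is of order $(\log(1/\pi))^4$.

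\subsubsection*{Large Capacities}

When both capacities are linear in $n$, the bound $R_d\le k_n+1$ is too crude, and stability has to enter. The formal theorem survives as long as doctors' capacity does not exceed that of hospitals.

\begin{proposition}\label{prop:linear}
Suppose that $k_n\le k'_n+o(n)$. For all $M\ge1$ and $\ep,\theta\in(0,1)$, with probability tending to one, at least $(1-\theta)n$ doctors satisfy \eqref{eq:weak}.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. The idea is that the best doctors now have too few slots to fill the schedules of a larger group of hospitals. Consequently few doctors are pushed noticeably below their DA utility, and the slack $\ep$ supplies the $M$ additional ranks.

\section{Conclusion}

With bounded tastes and sublinear interview capacities, the gap between reported and true ranks follows from the scarcity of good hospitals alone. Any mechanism could replace DA as the benchmark.

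With linear capacities, it matters which side has more slots. The formal EGWY theorem holds when hospitals have at least as many, and can fail otherwise. We have not determined whether the slack $\ep$ can be removed in Proposition~\ref{prop:linear}.

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:main}

We use the inequality of \citet{Hoeffding}: a sum of $m$ independent indicators exceeds its mean by $z>0$ or more with probability at most $e^{-2z^2/m}$, and the same bound holds for falling short by $z$ or more.

\begin{proof}
By continuity of $\alpha$, pick $t<\theta$ and $\delta\in(0,\theta-t]$ such that $k_n+M\le(\alpha(t)-\delta)n$ for all large $n$. Call $h$ \emph{elite} if $s_h<t$. The number of elite hospitals is Binomial$(n,t)$. For each doctor, the number of hospitals she values above $\bar u(t)$ is Binomial$(n,\alpha(t))$. So, outside an event of probability at most $(n+1)e^{-2\delta^2n}$, at most $\theta n$ hospitals are elite and every doctor values at least $k_n+M$ hospitals above $\bar u(t)$. At most $\theta n$ doctors are then matched to elite hospitals. Any other doctor receives utility at most $\bar u(t)$, and so
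\[
r_d(\mu^{DA}(d))\ \ge\ k_n+M+1\ \ge\ R_d+M .
\]

If $k_n=o(n)$, this applies to every $\theta$ because $\alpha(\theta)>0$. If $k'_n=o(n)$, put $j_n=\sqrt{nk'_n}=o(n)$. There are at most $nk'_n=j_n^2$ interviews, so all but $j_n$ doctors have $R_d\le j_n+1$. Repeat the argument with $j_n$ and $\theta/2$ in place of $k_n$ and $\theta$.
\end{proof}

\section{Proofs for Linear Capacities}\label{app:rest}

\subsection{Preliminaries}

Let $\bar v(s)=\lambda^HC(s)+1-\lambda^H$ be the most that a doctor at position $s$ can give a hospital. For $\eta\sim F$, define
\[
f(s,a)=P\big(\lambda^DC(s)+(1-\lambda^D)\eta\ge a\big),\qquad
g(s,a)=P\big(\lambda^HC(s)+(1-\lambda^H)\eta\ge a\big).
\]
Both are uniformly continuous on $[0,1]^2$ and nonincreasing in each argument. Moreover, $f(s,a)>0$ when $a<\bar u(s)$, and $g(s,a)>0$ when $a<\bar v(s)$.

Realize all markets on one probability space, by taking the first $n$ doctors and hospitals from infinite sequences. The following concentration facts are standard.

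\begin{lemma}\label{lem:lln}
Almost surely, as $n\to\infty$:
\begin{enumerate}
\item[(i)] On each side, $|I|n+o(n)$ agents have positions in $I$, uniformly over intervals $I\subseteq[0,1]$.
\item[(ii)] For each interval $I$ with rational endpoints, $nP(u_d(h)\in I)+o(n)$ hospitals give $d$ a utility in $I$, uniformly over doctors $d$.
\item[(iii)] Uniformly over sets $S$ of doctors, sets $T$ of hospitals, and thresholds $a_d,a_h\in[0,1]$,
\begin{multline*}
\#\{(d,h)\in S\times T: u_d(h)\ge a_d,\ u_h(d)\ge a_h\}\\
=\sum_{(d,h)\in S\times T}f(s_h,a_d)\,g(s_d,a_h)+o(n^2).
\end{multline*}
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is the Glivenko--Cantelli theorem. Part (ii) follows from Hoeffding's inequality with $z=n^{3/4}$, a union bound over doctors, and the Borel--Cantelli lemma.

For (iii), condition on all positions. For fixed sets and thresholds, the count is a sum of at most $n^2$ independent indicators, and its mean is the displayed sum. It deviates by $n^{7/4}$ or more with probability at most $2e^{-2n^{3/2}}$. There are at most $4^n(n+1)^{2n}$ choices of sets and of thresholds in $\{0,1/n,\dots,1\}$. A union bound and Borel--Cantelli give (iii) for these thresholds. Any other thresholds lie between their roundings down and up to this grid. By uniform continuity, the two corresponding sums differ by $o(n^2)$.
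\end{proof}

From now on we fix a realization with these properties, without ties, and with positive utilities. The remaining arguments are deterministic, and their almost-sure conclusions imply the claimed limits of probabilities. We use (i) without mention. Because (iii) is uniform, its sets and thresholds may depend on the realization. In particular, it gives Lee's principle:
\begin{quote}
$(\ast)$ If no pair in $S\times T$ clears both thresholds, while $f(s_h,a_d)g(s_d,a_h)$ is bounded below on $S\times T$ by a positive constant, then $|S||T|=o(n^2)$.
\end{quote}

\subsection{Proposition~\ref{prop:counter}}

\begin{proof}
Put $\theta=\delta=\min\{\ell',\ell-\ell',1-\ell\}/20$ and $\kappa=\ell'+15\delta$, so that $\delta<\kappa\le\ell-5\delta$. Choose $\lambda^D\in(0,1)$ with $\lambda^D\delta/4>1-\lambda^D$, and put $\ep=(1-\lambda^D)/4$. Let $C$ be piecewise linear through
\[
(0,1),\qquad(\delta,\tfrac12),\qquad(\kappa,\tfrac12-\ep),\qquad(1,0).
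\]
This defines an $F$ with a positive density on $[0,1]$. On $[\kappa,1]$, the function $C$ falls at rate at least $1/4$. Hence
\begin{itemize}
\item[(a)] every doctor prefers $h$ to $h'$ whenever $s_{h'}\ge\max\{s_h,\kappa\}+\delta$.
\end{itemize}
Since $C$ is continuous and strictly decreasing, we can take $\lambda^H$ so close to $1$ that
\begin{itemize}
\item[(b)] every hospital prefers $d$ to $d'$ whenever $s_{d'}\ge s_d+\delta$.
\end{itemize}
Let $S$ be the doctors with positions in $[\ell'+2\delta,\ell'+13\delta]$, and $T$ the hospitals with positions in $[\ell+2\delta,\ell+6\delta]$. Take $n$ large.

\medskip\noindent\emph{Reported ranks.}
By (b), a doctor with position at most $\ell'-2\delta$ is among every hospital's $k'_n$ favorites. By stability, she interviews with her own $k_n$ favorites, and by (a) these have positions below $\ell+2\delta$. Likewise, by (a), a hospital with position at most $\ell-2\delta$ is among every doctor's $k_n$ favorites. It therefore interviews its own $k'_n$ favorites, who by (b) have positions below $\ell'+2\delta$. So the first group has no interviews with $T$, and the second has none with $S$.

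Now take $d\in S$ and $h\in T$. The interview partners that $h$ prefers to $d$ have positions in $(\ell'-2\delta,\ell'+14\delta)$, so they number at most $16\delta n+o(n)<k'_n$. Those that $d$ prefers to $h$ have positions in $I=(\ell-2\delta,\ell+7\delta)$, so they number at most $9\delta n+o(n)<k_n$. By stability, $d$ and $h$ interview.

Of the $11\delta n+o(n)$ doctors in $S$, at most $9\delta n+o(n)$ are matched by $\mu^I$ to hospitals with positions in $I$. Each of the others is unmatched, or is matched at a position of at least $\ell+7\delta$. She thus prefers all of $T$ to her assignment. Hence at least $2\delta n-o(n)$ doctors in $S$ have
\[
R_d>|T|=4\delta n+o(n).
\]

\noindent\emph{True ranks.}
Let $T'$ be the hospitals with position at most $\kappa$ whose DA partner has position at least $\ell'+14\delta$. Then $|T'|\ge\delta n-o(n)$, and by (b) each hospital in $T'$ prefers every doctor in $S$ to its DA partner. Let $S'=\{d\in S:u_d^{DA}<\frac12+\ep\}$. As $\mu^{DA}$ is stable, no pair in $S'\times T'$ has $u_d(h)\ge\frac12+\ep$. But
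\[
\bar u(\kappa)=\tfrac12+(2-\lambda^D)\ep>\tfrac12+\ep .
\]
So $(\ast)$, with $a_d=\frac12+\ep$ and $a_h=0$, gives $|S'|=o(n)$.

Finally, $u_d(h)>\frac12$ requires $c_h>\frac12$ or $\eta_{d,h}>\frac12$, so it has probability at most $2\delta$. By Lemma~\ref{lem:lln}(ii), each doctor's best hospital $h$ with $u_d(h)\le\frac12$ has $r_d(h)\le3\delta n$. For $d\in S\setminus S'$, this hospital satisfies $u_d(h)\le u_d^{DA}-\ep$. Thus at least $2\delta n-o(n)>\theta n$ doctors have $R_d>r_d(h)$ for such an $h$, in violation of \eqref{eq:weak}.
\end{proof}

\subsection{Proposition~\ref{prop:linear}}

\begin{proof}
We may cap both capacities at $n$. By passing to subsequences, we may also assume that $k_n/n\to\ell$ and $k'_n/n\to\ell'\ge\ell$. Proposition~\ref{prop:main} covers $\ell'=0$, so let $\ell'>0$.

For each agent $i$, let $b_i$ be the utility of $i$'s worst interview partner if $i$ has no free slot, and $0$ otherwise. By stability of the schedule, $d$ and $h$ interview if and only if $u_d(h)\ge b_d$ and $u_h(d)\ge b_h$. Let $x_i$ be $i$'s utility under $\mu^I$ if $i$ is matched, and $b_i$ otherwise. Then $x_i\ge b_i$, and
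\begin{equation}\label{eq:noblock}
\text{no pair has both } u_d(h)>x_d \text{ and } u_h(d)>x_h,
\end{equation}
since such a pair would interview and then block $\mu^I$.

\medskip\noindent\emph{Step 1. For $0\le\sigma<\sigma'\le1$, only $o(n)$ hospitals have $s_h\ge\sigma'$ and $b_h\ge\bar v(\sigma)$.}

Put $y=\bar v(\sigma)>0$, and define
\[
w_h=\#\{d:u_d(h)\ge b_d,\ u_h(d)\ge y\},\qquad m(s)=\sum_d f(s,b_d)\,g(s_d,y).
\]
The function $m$ is nonincreasing. Apply Lemma~\ref{lem:lln}(iii) to the hospitals with $w_h>m(s_h)$, and then to the rest. This gives $\sum_h|w_h-m(s_h)|=o(n^2)$.

Suppose that, along a subsequence, a positive fraction of hospitals have $s_h\ge\sigma'$ and $b_h\ge y$. Each of them has $k'_n$ interview partners, all counted in $w_h$. Hence $m(\sigma')\ge k'_n-o(n)$, and by monotonicity
\[
\sum_{h:\,s_h\le\sigma'}\min\{w_h,k'_n\}\ \ge\ \sigma'\ell'n^2-o(n^2).
\]
Every hospital $h$ interviews at least $\min\{w_h,k'_n\}$ doctors with $u_h(d)\ge y$. Indeed, if $b_h\le y$ it interviews all those counted in $w_h$, and if $b_h>y$ its slots are filled with such doctors. These doctors all have $s_d\le\sigma$, so together they attend at most $\sigma\ell n^2+o(n^2)$ interviews. This is a contradiction, because $\sigma\ell<\sigma'\ell'$.

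\medskip\noindent\emph{Step 2. For $0\le s<t\le1$, only $o(n)$ doctors have $s_d\le s$ and $x_d<\bar u(t)$.}

Call $(s,t)$ \emph{bad} if this fails. Given a bad pair with $t-s>\Delta>0$, we produce a bad pair $(s',s)$ with $s-s'>\Delta$. This cannot be repeated indefinitely within $[0,1]$, so no pair is bad.

Pass to a subsequence along which the set $S$ of doctors with $s_d\le s$ and $x_d<\bar u(t)$ has size at least a constant times $n$. Choose $\tau>0$ with $t-s-5\tau>\Delta$. Let $T$ be the hospitals with $s_h\le t-\tau$ and $x_h<\bar v(s+\tau)$. By \eqref{eq:noblock} and $(\ast)$, with $a_d=\bar u(t)$ and $a_h=\bar v(s+\tau)$, we have $|T|=o(n)$. Together with Step~1, this shows that all but $o(n)$ of the hospitals with positions in $[s+2\tau,t-\tau]$ satisfy
\[
b_h<\bar v(s+\tau)\le x_h .
\]
These hospitals are therefore matched. Their partners are $(t-s-3\tau)n-o(n)$ distinct doctors, each with $s_d\le s+\tau$ and $x_d\le\bar u(s+2\tau)<\bar u(s)$.

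Put $s'=s-(t-s-5\tau)$. At most $(t-s-4\tau)n+o(n)$ doctors have positions in $(s',s+\tau]$. So at least $\tau n-o(n)$ of the partners have $s_d\le s'$. Thus $s'>0$ and $(s',s)$ is bad.

\medskip\noindent\emph{Step 3. All but $o(n)$ doctors have $x_d>u_d^{DA}-\ep/2$.}

Fix an integer $J\geq 2$, and apply Step~2 to the pairs $(j/J,(j+1)/J)$ for $1\le j<J$. Apart from $n/J+o(n)$ doctors, each $d$ has $x_d\ge\bar u(t)$ for some $t$ within $2/J$ of $s_d$. Since $J$ is arbitrary and $\bar u$ is uniformly continuous,
\begin{equation}\label{eq:lower}
\sum_d\big(\bar u(s_d)-x_d\big)^+=o(n).
\end{equation}
When both capacities equal $n$, everyone interviews everyone and $x_d=u_d^{DA}$. So \eqref{eq:lower} also holds with $u_d^{DA}$ in place of $x_d$. On the other hand,
\[
\sum_d u_d^{DA}\le\sum_h\bar u(s_h)=\sum_d\bar u(s_d)+o(n).
\]
It follows that $\sum_d(u_d^{DA}-\bar u(s_d))^+=o(n)$. Adding \eqref{eq:lower} gives $\sum_d(u_d^{DA}-x_d)^+=o(n)$, which proves the claim.

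\medskip\noindent\emph{Step 4. For large $n$, every doctor with $x_d>u_d^{DA}-\ep/2$ satisfies \eqref{eq:weak}.}

Suppose that $u_d(h)\le u_d^{DA}-\ep$. Then the interval $(u_d^{DA}-\ep,\,u_d^{DA}-\ep/2]$ lies in $[0,1]$. For a fixed integer $J>4/\ep$, it contains one of the intervals $[(j-1)/J,j/J]$. By Lemma~\ref{lem:lln}(ii) and full support, for large $n$ every doctor has at least $M$ hospitals in each of these $J$ intervals. So $d$ values at least $M$ hospitals strictly between $u_d(h)$ and $x_d$. Every hospital counted in $R_d$ gives her at least $x_d$. Therefore
\[
r_d(h)\ \ge\ 1+\#\{h':u_d(h')\ge x_d\}+M\ \ge\ R_d+M.\qedhere
\]
\end{proof}

\end{document}
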